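\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}

\title{\textbf{A Short Proof of the Oracle Risk Bound for the Transition Density of Controlled Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Rao and Honnappa, building on work of Sart, estimate the transition density of a controlled Markov chain by a histogram on a dyadic partition selected through robust tests. Their main theorem is an oracle inequality in empirical Hellinger loss that holds for arbitrary controls. We give a short, self-contained proof of this theorem, for the same estimator and with explicit constants. Because dyadic cells are nested or disjoint, the selection criterion is, on each sample path and up to numerical factors, a penalised distance from a histogram to its refinements. The tests therefore need no probabilistic analysis. One supermartingale controls the cell counts, and the triangle inequality does the rest. The same argument allows the factor $\log n$ in the penalty to be lowered to $\log\log n$.
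\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In a \textbf{controlled Markov chain (CMC)} $\{(X_i,a_i)\}$, the control $a_i$ may be chosen using the whole past, and the next state is then drawn according to
\begin{equation}\label{eq:cmc}
\Pbb\bigl(X_{i+1}\in dy\mid X_0,a_0,\dots,X_i,a_i\bigr)=s(X_i,a_i,y)\,\mu_\chi(dy).
\end{equation}
The problem is to estimate the transition density $s$ from one trajectory, which need not be stationary, recurrent or mixing.

Banerjee, Rao and Honnappa \cite{BRH} do so by minimising a \textbf{contrast} over a family of dyadic histograms. Their main result \cite[Theorem 1]{BRH} says that the selected histogram achieves, up to a universal factor, the best trade-off in the family between approximation error and penalty. For ordinary Markov chains the procedure and the risk bound are due to Sart \cite{Sart}, and the test statistic inside the contrast comes from Baraud \cite{Baraud}.

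The proof in \cite{BRH} follows \cite{Sart}. A variance bound and a martingale Bernstein inequality control the test between two fixed functions. Since histograms are random, their possible values are enumerated for a union bound, and the argument splits according to the sign of a test. The enumeration grows with the depth of the partitions, so depths above $n$ require a further reduction. A separate stopping-time argument bounds the risk of each individual histogram. The later work \cite{BCB} on contextual decision processes also relies on Bernstein's inequality and the split by sign. A short argument is available for minimum description length estimators \cite{Nembe}, but those are different estimators and their bound has a Kullback--Leibler approximation term.

\paragraph{Technical Contributions:} We prove the theorem of \cite{BRH} without any of these steps, and without quoting any result from the works above. The proof answers two questions.
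\begin{enumerate}
\item \textbf{Question of the contrast:} Every cell of the common refinement of two dyadic partitions belongs to one of the two. On that cell the corresponding histogram reproduces the observed count exactly, so the test statistic is an explicit function of the two heights. It follows that the contrast lies between two penalised distances from a histogram to its refinements (Proposition~\ref{prop:contrast}). This deterministic reduction is the main point of the paper.
\item \textbf{Question of the noise:} It remains to compare the cell counts with their compensators. The inequality $1+y\le e^y$ and a gamma integral do this for all dyadic partitions, of all depths, at once (Proposition~\ref{prop:counts}).
\end{enumerate}

The ingredients have precedents. The closest is Baraud and Birg\'e \cite{BB}, who build a different selection rule directly from distances to common refinements, and analyse it through the square-root statistic of Proposition~\ref{prop:counts}. Our final comparison is the usual argument for rules of Goldenshluger--Lepski type \cite{GL}. The algebra on a single cell is a special case of the computation behind Baraud's test \cite{Baraud}; a related fact is that a histogram is a $\rho$-estimator on its own partition \cite{BBS}. Proposition~\ref{prop:counts} uses the method of mixtures \cite{Robbins,HRMS}, with a product over cells like the product over arms in \cite{KK}, and with coding weights on partitions as in \cite{BC,BB}.

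\subsection{Notation}\label{sec:notation}

The state space $\chi\subseteq\mathbb{R}^{d_1}$ and the control space $\Ibb\subseteq\mathbb{R}^{d_2}$ are compact, and $\mu_\chi$ is a finite measure on $\chi$. We observe $\{(X_i,a_i)\}_{i=0}^n$ with $n\ge3$, and \eqref{eq:cmc} is the only assumption on its law. Write
\[
\Zcal:=\chi\times\Ibb\times\chi,\qquad Z_i:=(X_i,a_i,X_{i+1}),\qquad \Fcal_i:=\sigma(X_0,a_0,\dots,X_i,a_i).
\]
Logarithms are natural, $0/0:=0$, and $|m|$ is the cardinality of $m$. For non-compact spaces, everything below applies unchanged to $s\ind_\Zcal$, where $\Zcal$ is a compact subset of the product and $\mu_\chi$ is finite on compact sets.

\section{The Risk Bound for the Empirical Hellinger Loss}\label{sec:main}

\paragraph{Definitions.} The \textbf{empirical Hellinger distance} $\Hcal$ between nonnegative functions is given by
\[
\Hcal^2(f,g):=\int\bigl(\sqrt f-\sqrt g\bigr)^2d\lambda_n,
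\qquad\text{where}\quad
\lambda_n:=\frac1{2n}\sum_{i=0}^{n-1}\delta_{(X_i,a_i)}\otimes\mu_\chi .
\]
The \textbf{count} of a measurable set $K\subseteq\Zcal$ and its \textbf{compensator} are
\[
N_K:=\sum_{i=0}^{n-1}\ind_K(Z_i),\qquad
A_K:=\sum_{i=0}^{n-1}\Pbb(Z_i\in K\mid\Fcal_i)=2n\int_K s\,d\lambda_n .
\]
Both lie in $[0,n]$. For a finite partition $m$ of $\Zcal$, let $V_m$ be the set of nonnegative functions that are constant on each element of $m$, and let $\Hcal^2(s,V_m):=\inf_{f\in V_m}\Hcal^2(s,f)$. The \textbf{histogram} and the \textbf{penalty} of $m$ are
\begin{equation}\label{eq:hist}
\hat s_m:=\sum_{K\in m}\frac{N_K}{2n\lambda_n(K)}\ind_K,
\qquad
\pen(m):=L(1.5+\log n)\frac{|m|}{n}.
\end{equation}

\begin{definition}\label{def:dyadic}
A \textbf{cell} is a non-empty set obtained from $\Zcal$ by halving along every axis, zero or more times. The \textbf{children} of a cell are the non-empty pieces produced by the first halving that divides it. We write $\Mcal_\infty$ for the countable set of all finite partitions of $\Zcal$ into cells, and $p\succeq m$ if $p\in\Mcal_\infty$ refines $m$.
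\end{definition}

A cell has either no children or at least two, and any two cells are nested or disjoint. For $m,m'\in\Mcal_\infty$ and $K\in m$, put
\[
m'\vee K:=\{K'\cap K:K'\in m',\ K'\cap K\ne\emptyset\},\qquad
m\vee m':=\bigcup_{K\in m}(m'\vee K).
\]
Two cells that meet intersect in the smaller one. Hence
\begin{equation}\label{eq:vee}
m\vee m'\subseteq m\cup m'\qquad\text{and}\qquad \pen(m\vee m')\le\pen(m)+\pen(m').
\end{equation}
Almost surely, no $Z_i$ falls in a cell whose conditional probability given $\Fcal_i$ is zero. We work on this event, so that $\lambda_n(K)=0$ implies $N_K=0$ for every cell $K$.

Now fix a non-empty family $\Mcal\subseteq\Mcal_\infty$ and let $\alpha:=\frac34\bigl(1-\frac1{\sqrt2}\bigr)$. The test statistic and the contrast of \cite{BRH} are
\begin{align}
T(f,g)&:=\frac1n\sum_{i=0}^{n-1}\frac{\sqrt g-\sqrt f}{\sqrt{2(f+g)}}(Z_i)
+\int\Bigl[\sqrt{\tfrac{f+g}{2}}\,\bigl(\sqrt g-\sqrt f\bigr)+f-g\Bigr]d\lambda_n,\label{eq:T}\\
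\gamma(m)&:=2\pen(m)+\sum_{K\in m}\sup_{m'\in\Mcal}G_K(m,m'),\label{eq:gamma}
\end{align}
where
\[
G_K(m,m'):=\alpha\Hcal^2(\hat s_m\ind_K,\hat s_{m'}\ind_K)+T(\hat s_m\ind_K,\hat s_{m'}\ind_K)-\pen(m'\vee K).
\]
The \textbf{estimator} is $\hat s:=\hat s_{\hat m}$, for any measurable choice of $\hat m\in\Mcal$ with
\begin{equation}\label{eq:select}
\gamma(\hat m)\le\inf_{m\in\Mcal}\gamma(m)+\frac1n .
\end{equation}

\begin{remark}\label{rem:norm}
Our $\lambda_n$ carries the factor $1/(2n)$, as in \cite[Appendix B.1]{BRH}, which makes \eqref{eq:T} the statistic of \cite{Sart}. Remark 1 of \cite{BRH} prints $1/n$ instead. That factor cannot be the one intended in \eqref{eq:T}, because the theorem would then be false (Section~\ref{sec:prf-norm}).
\end{remark}

\begin{theorem}\label{thm:main}
For every $L\ge12$ and every non-empty $\Mcal\subseteq\Mcal_\infty$,
\[
\E\bigl[\Hcal^2(s,\hat s)\bigr]\le105\inf_{m\in\Mcal}\Bigl\{\E\bigl[\Hcal^2(s,V_m)\bigr]+\pen(m)\Bigr\}.
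\]
\end{theorem}

Theorem 1 of \cite{BRH} is the case where $\Mcal$ is the family $\Mcal_\ell$ of partitions built in at most $\ell$ rounds of splitting. We obtain it for every $\ell$, with $L_0=12$ and $\mathcal{C}=1/105$. Since $\Mcal$ is arbitrary, it does not matter whether a round splits one cell or several.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:prf-main}

We use two propositions, proved in Sections~\ref{sec:prf-contrast} and~\ref{sec:prf-counts}. The first removes $T$ from the problem.

\begin{proposition}\label{prop:contrast}
For all $m,m'\in\Mcal$,
\[
\tfrac12\Hcal^2(\hat s_m,\hat s_{m\vee m'})-\pen(m\vee m')
\;\le\;\gamma(m)-2\pen(m)\;\le\;
\sup_{p\succeq m}\bigl\{2\Hcal^2(\hat s_m,\hat s_p)-\pen(p)\bigr\}.
\]
\end{proposition}

The second is the only probabilistic estimate.

\begin{proposition}\label{prop:counts}
There is a random variable $\xi\ge0$, with $\Pbb(\xi>x)\le e^{-x}$ for all $x\ge0$, such that
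\[
D(p):=\sum_{K\in p}\bigl(\sqrt{N_K}-\sqrt{A_K}\bigr)^2\le3(1.5+\log n)|p|+\xi
\qquad\text{for all }p\in\Mcal_\infty .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta:=\xi/n$. Since $L\ge12$, Proposition~\ref{prop:counts} gives
\begin{equation}\label{eq:noise}
D(p)/n\le\tfrac14\pen(p)+\eta\qquad\text{for all }p\in\Mcal_\infty .
\end{equation}
We argue on a fixed sample path. Let $m\in\Mcal$ and $f\in V_m$, and set $R:=2\Hcal^2(s,f)+\eta$.

\smallskip
\noindent\textbf{Step I (Refinements of $m$).} Let $p\succeq m$ and $K\in p$, and let $\|\cdot\|_K$ be the norm of $L^2(K,\lambda_n)$. Then $\|\sqrt s\|_K^2=A_K/(2n)$ and $\|\sqrt{\hat s_p}\|_K^2=N_K/(2n)$. Both $f$ and $\hat s_p$ are constant on $K$, so
\[
\bigl\|\sqrt f-\sqrt{\hat s_p}\bigr\|_K
=\Bigl|\,\bigl\|\sqrt f\bigr\|_K-\bigl\|\sqrt{\hat s_p}\bigr\|_K\Bigr|
\le\bigl\|\sqrt f-\sqrt s\bigr\|_K+\frac{|\sqrt{A_K}-\sqrt{N_K}|}{\sqrt{2n}} .
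\]
Squaring and summing over $K\in p$ yields
\begin{equation}\label{eq:refine}
\Hcal^2(f,\hat s_p)\le2\Hcal^2(s,f)+D(p)/n\le R+\tfrac14\pen(p).
\end{equation}

\noindent\textbf{Step II (The contrast at $m$).} For $p\succeq m$, apply \eqref{eq:refine} to both $m$ and $p$:
\[
2\Hcal^2(\hat s_m,\hat s_p)\le4\Hcal^2(f,\hat s_m)+4\Hcal^2(f,\hat s_p)\le8R+\pen(m)+\pen(p).
\]
The upper bound in Proposition~\ref{prop:contrast} now gives $\gamma(m)\le8R+3\pen(m)$.

\smallskip
\noindent\textbf{Step III (The contrast at $\hat m$).} Let $q:=\hat m\vee m$. The lower bound in Proposition~\ref{prop:contrast} for the pair $(\hat m,m)$, together with \eqref{eq:vee}, \eqref{eq:select} and Step II, gives
\[
\tfrac12\Hcal^2(\hat s,\hat s_q)+\pen(q)\le\gamma(\hat m)+2\pen(m)\le8R+5\pen(m)+1/n .
\]
Since $q\succeq m$, we may also apply \eqref{eq:refine} to $q$. Therefore
\begin{align*}
\tfrac13\Hcal^2(s,\hat s)&\le\Hcal^2(s,f)+\Hcal^2(f,\hat s_q)+\Hcal^2(\hat s_q,\hat s)\\
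&\le\Hcal^2(s,f)+R+\tfrac14\pen(q)+\Hcal^2(\hat s_q,\hat s)\\
&\le\Hcal^2(s,f)+17R+10\pen(m)+2/n .
\end{align*}
Taking the infimum over $f\in V_m$, we find that almost surely, for all $m\in\Mcal$,
\begin{equation}\label{eq:pathwise}
\Hcal^2(s,\hat s)\le105\,\Hcal^2(s,V_m)+30\pen(m)+51\eta+6/n .
\end{equation}
The theorem follows by taking expectations, because $\E[\eta]\le1/n$ and $57/n\le2\pen(m)$.
\end{proof}

\section{Applications}\label{sec:applications}

We record two further consequences of the pathwise bound \eqref{eq:pathwise}.

\subsection{A Deviation Bound at Every Depth}

Using the tail of $\xi$ in place of its mean, and $6/n\le\pen(m)$, gives the following at once.

\begin{corollary}\label{cor:deviation}
Under the conditions of Theorem~\ref{thm:main}, for every $x\ge0$, with probability at least $1-e^{-x}$,
\[
\Hcal^2(s,\hat s)\le105\inf_{m\in\Mcal}\bigl\{\Hcal^2(s,V_m)+\pen(m)\bigr\}+\frac{51x}{n}.
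\]
\end{corollary}

Since $\hat s_m\in V_m$, this recovers \cite[Proposition 2]{BRH} without the restriction $\ell\le n$.

\subsection{A Smaller Penalty}

Sart \cite[Section 2.4]{Sart} leaves open whether the logarithm in his oracle inequality is necessary. In our proof it enters only through the mixing distribution chosen for Proposition~\ref{prop:counts}. Mixing over a geometric grid, a standard device for iterated-logarithm bounds (see \cite{HRMS,KK}), reduces it.

\begin{corollary}\label{cor:loglog}
Theorem~\ref{thm:main} remains true if the penalty, in both the contrast and the bound, is replaced by
\[
\pen(m):=L(5+\log\log n)\frac{|m|}{n},\qquad L\ge24 .
\]
\end{corollary}

The proof is in Section~\ref{sec:prf-loglog}. Ordinary Markov chains are the case of a single control.

\section{Conclusions}

On dyadic partitions, selection by robust tests amounts to comparing each histogram with its refinements, and the oracle inequality follows from one bound on the cell counts. We have not revisited the deterministic-loss bounds of \cite[Section 3]{BRH}, which combine this oracle inequality with mixing assumptions. We also leave open whether the factor $\log\log n$ in Corollary~\ref{cor:loglog} is needed, and whether Proposition~\ref{prop:contrast} has an analogue for partitions whose cells are not nested.

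\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:contrast}}\label{sec:prf-contrast}

\begin{proof}
\textbf{Step I (One cell).} Let $J\in m\vee m'$, and let $u$ and $v$ be the values of $\sqrt{\hat s_m}$ and $\sqrt{\hat s_{m'}}$ on $J$. Put $h_J:=\lambda_n(J)(v-u)^2$ and $T_J:=T(\hat s_m\ind_J,\hat s_{m'}\ind_J)$. We claim that
\begin{equation}\label{eq:cell}
\tfrac12h_J\le\alpha h_J+T_J\le2h_J\quad\text{if }J\in m',
\qquad\qquad
\alpha h_J+T_J\le0\quad\text{if }J\in m .
\end{equation}
If $u=v$, all terms vanish. Otherwise, by \eqref{eq:vee}, $J$ belongs to exactly one of the two partitions. Set $w:=v$ if $J\in m'$ and $w:=u$ if $J\in m$, so that $N_J=2n\lambda_n(J)w^2$ by \eqref{eq:hist}. With $r:=\sqrt{(u^2+v^2)/2}$, definition \eqref{eq:T} reads
\begin{align*}
T_J&=\lambda_n(J)(v-u)\Bigl(\frac{w^2}{r}+r-u-v\Bigr)\\
&=\lambda_n(J)(v-u)(2w-u-v)+\lambda_n(J)\,\frac{v-u}{r}\,(w-r)^2 .
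\end{align*}
The first term is $h_J$ if $J\in m'$ and $-h_J$ if $J\in m$. The second is at most $h_J/\sqrt2$ in absolute value, because $|v-u|\le\sqrt2\,r$ and, as $2r\ge u+v$,
\[
(w-r)^2\le w^2-w(u+v)+r^2=\tfrac12(v-u)^2 .
\]
Since $\alpha+1\pm\frac1{\sqrt2}\in[\frac12,2]$ and $\alpha-1+\frac1{\sqrt2}<0$, this proves \eqref{eq:cell}.

\smallskip
\noindent\textbf{Step II (Summation).} For $K\in m$ we have $G_K(m,m')=\sum_{J\in m'\vee K}(\alpha h_J+T_J)-\pen(m'\vee K)$. Say that $m'$ \emph{tiles} $K$ if $K$ is a union of cells of $m'$. In particular $m$ tiles $K$. If $m'$ does not tile $K$, then $m'\vee K=\{K\}$, and the second part of \eqref{eq:cell} gives
\[
G_K(m,m')\le-\pen(\{K\})=G_K(m,m).
\]
So each supremum in \eqref{eq:gamma} may be restricted to partitions that tile $K$.

Choose such a partition $m_K\in\Mcal$ for each $K\in m$, and let $p:=\bigcup_{K\in m}(m_K\vee K)$. Then $p\succeq m$, and $\hat s_p=\hat s_{m_K}$ on $K$. Summing the first part of \eqref{eq:cell} over the cells of $p$ gives
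\[
\tfrac12\Hcal^2(\hat s_m,\hat s_p)-\pen(p)\le\sum_{K\in m}G_K(m,m_K)\le2\Hcal^2(\hat s_m,\hat s_p)-\pen(p).
\]
Taking the supremum over all choices proves the upper bound. For the lower bound, choose $m_K=m'$ when $m'$ tiles $K$ and $m_K=m$ otherwise, so that $p=m\vee m'$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counts}}\label{sec:prf-counts}

\begin{proof}
\textbf{Step I (One partition).} Fix $p\in\Mcal_\infty$ and numbers $t_K>0$ for $K\in p$. Let $\phi:=1+\sum_{K\in p}(t_K-1)\ind_K$ and $y_i:=\E[\phi(Z_i)\mid\Fcal_i]-1$. The variable $\phi(Z_i)e^{-y_i}$ is positive and $\Fcal_{i+1}$-measurable, and its conditional mean given $\Fcal_i$ is $(1+y_i)e^{-y_i}\le1$. By successive conditioning,
\[
\E\prod_{K\in p}t_K^{N_K}e^{-(t_K-1)A_K}=\E\prod_{i=0}^{n-1}\phi(Z_i)e^{-y_i}\le1 .
\]
Integrate each $t_K$ against a probability measure $\pi$ on $(0,\infty)$. Tonelli's theorem gives
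\[
\E\prod_{K\in p}W_K\le1,\qquad\text{where}\quad W_K:=\int t^{N_K}e^{-(t-1)A_K}\,\pi(dt).
\]

\noindent\textbf{Step II (All partitions).} Let $\sigma_j(K)$ be the sum of $4^{-|p|}$ over the partitions $p$ of a cell $K$ into cells at most $j$ generations below it. It equals $\frac14$ if $j=0$ or $K$ has no children. Otherwise $\sigma_j(K)=\frac14+\prod_{K'}\sigma_{j-1}(K')$, where $K'$ runs over the two or more children of $K$. By induction $\sigma_j(K)\le\frac12$, and hence $\sum_{p\in\Mcal_\infty}4^{-|p|}\le\frac12$.

It follows that $W:=\sum_{p\in\Mcal_\infty}4^{-|p|}\prod_{K\in p}W_K$ has mean at most $1$. By Markov's inequality, $\xi:=\max(\log W,0)$ satisfies $\Pbb(\xi>x)\le e^{-x}$. Each term of the sum is at most $W$, so
\begin{equation}\label{eq:mixture}
\sum_{K\in p}\log W_K\le|p|\log4+\xi\qquad\text{for all }p\in\Mcal_\infty .
\end{equation}

\noindent\textbf{Step III (A gamma integral).} Take $\pi(dt)=n^{-1}e^{-t/n}dt$, and write $N=N_K$, $A=A_K$ and $B=A+1/n$. Then $W_K=e^AN!/(nB^{N+1})$. We have $N!\ge(N/e)^N$, and $\log z\le z-1$ at $z=\sqrt{B/N}$ gives $N\log(N/B)\ge2N-2\sqrt{NB}$. Both inequalities are trivial for $N=0$. Thus
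\[
\log W_K\ge A+N-2\sqrt{NB}-\log(nB)\ge\bigl(\sqrt N-\sqrt A\bigr)^2-2-3\log n,
\]
where we used $\sqrt{NB}\le\sqrt{NA}+1$ and $nB\le n^2+1\le n^3$. Substituting into \eqref{eq:mixture} completes the proof, since $2+\log4\le4.5$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:loglog}}\label{sec:prf-loglog}

\begin{proof}
Proposition~\ref{prop:contrast} and the passage from \eqref{eq:noise} to \eqref{eq:pathwise} use only that the penalty is a positive multiple of the cardinality. So it suffices to establish \eqref{eq:noise} for the new penalty, with a suitable $\eta$.

Let $k:=\lceil\log n\rceil$ and $\Theta:=\{0,\pm2^{-1},\dots,\pm2^{-k}\}$, so that $4^{-k}\le1/n$ and $|\Theta|\le5\log n$. In \eqref{eq:mixture}, take $\pi$ uniform on $1+\Theta$. Fix a cell, write $N=N_K$ and $A=A_K$, and suppose that $S:=N+A>0$. Put $x:=(N-A)/(2S)\in[-\frac12,\frac12]$. If $|x|\ge2^{-k}$, choose $\theta\in\Theta$ between $x/2$ and $x$; otherwise choose $\theta=0$. In both cases $(x-\theta)^2\le x^2/4+1/n$. Since $\log(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le\frac12$, and $N\le S\le2n$,
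\[
N\log(1+\theta)-\theta A\ge S\bigl(x^2-(x-\theta)^2\bigr)\ge\frac{3(N-A)^2}{16S}-2\ge\frac3{16}\bigl(\sqrt N-\sqrt A\bigr)^2-2 .
\]
Hence $\log W_K\ge\frac3{16}(\sqrt N-\sqrt A)^2-2-\log(5\log n)$, and this also holds when $S=0$. As $2+\log20\le5$, inequality \eqref{eq:mixture} gives
\[
D(p)\le6(5+\log\log n)|p|+6\xi .
\]
For $L\ge24$ this implies \eqref{eq:noise} with $\eta=6\xi/n$. Take expectations in \eqref{eq:pathwise} and use $312/n\le3\pen(m)$.
\end{proof}

\subsection{Proof of the Claim in Remark \ref{rem:norm}}\label{sec:prf-norm}

\begin{proof}
Suppose that the integral in \eqref{eq:T} is doubled. Take $\chi=\Ibb=[0,1]$ with Lebesgue measure, and draw each control uniformly and independently of the past. Let $s=1+\varepsilon$ for $y<1/2$ and $s=1-\varepsilon$ otherwise. The family $\Mcal_1$ consists of $m_0=\{\Zcal\}$ and the partition $m_1$ into eight cubes. We have $\hat s_{m_0}=1$. Almost surely, as $n\to\infty$, $\hat s_{m_1}\to s$ and $\lambda_n(J)\to(1\pm\varepsilon)/16$ for each cube $J$.

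In the notation of Section~\ref{sec:prf-contrast}, a comparison of the two partitions now gives
\[
T_J=\lambda_n(J)(v-u)\bigl(w^2/r+2r-2u-2v\bigr)\longrightarrow\pm\varepsilon/32+O(\varepsilon^2),
\]
with each sign occurring on four cubes, while $h_J$ has a limit of order $\varepsilon^2$. In $\gamma(m_0)$ the eight terms are added before the supremum is taken, so $\lim\gamma(m_0)=O(\varepsilon^2)$. In $\gamma(m_1)$ the supremum is taken cube by cube, so $\lim\gamma(m_1)=\varepsilon/8+O(\varepsilon^2)$. For a small fixed $\varepsilon>0$ and any fixed $L$, it follows that almost surely $\hat m=m_0$ for all large $n$. Since $\Hcal^2(s,1)$ is a positive constant, the risk stays bounded away from zero by Fatou's lemma. But $s\in V_{m_1}$ and $\pen(m_1)\to0$, so the oracle inequality fails.
\end{proof}

\end{document}
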